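# REFERENCE-BASED COMPRESSED SENSING FOR ALL REFERENCES: THE SAMPLE COMPLEXITY OF POLYNOMIAL-TIME RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noiseless reference-based compressed sensing, with rational data, when one matrix must serve every reference. The reference has length $n$ and at most $\bar s\le n-k$ nonzero entries. All but $k$ entries of the signal equal either zero or the corresponding reference entry. If an oracle says which entries are which, $k$ measurements suffice. We ask how many a polynomial-time decoder needs, without the oracle, to reconstruct every identifiable signal. We show that a suitable reference encodes Subset Sum in *every* matrix in which any $k+1$ columns are independent. Under the non-uniform Exponential Time Hypothesis, no such matrix of polynomial bit length allows $k+o(\bar s/\log n)$ measurements. Conversely, $k+\lceil(\bar s+k\log\log n)/\log n\rceil$ measurements suffice, using lattice reduction and a Gaussian matrix rounded to two different high precisions. Under the hypothesis, and for $\bar s\gg\log n$, the sample complexity is thus $(1+o(1))k+\Theta(\bar s/\log n)$.

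***Index Terms***— Compressed sensing, prior information, sample complexity, list recovery, lattice reduction.

## 1. INTRODUCTION

A signal $x^\star\in\mathbb R^n$ can be reconstructed from fewer measurements $y=Ax^\star$, $A\in\mathbb R^{m\times n}$, when a similar signal $\overline x$ is available. Mota, Weizman, Deligiannis, Eldar, and Rodrigues [1] use such a reference through weighted $\ell_1$-$\ell_1$ minimization:

$$\underset{x}{\text{minimize}}\ \ \|d\circ x\|_1+\|w\circ(x-\overline x)\|_1\quad\text{subject to}\ \ Ax=y. \tag{1}$$

Let $I$ and $J$ be the supports of $x^\star$ and $x^\star-\overline x$. Their Corollary 2 says that, once $I$ and $J$ are known, suitable weights bring the number of Gaussian measurements down to about $\frac75|I\cap J|$. Reference entries that persist, and those that vanish, then cost nothing. The reweighting scheme of [1] tries to reach this regime by estimating $I$ and $J$.

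We ask whether any efficient method can reach it when, as in a physical sensor, the matrix is fixed once for all references. Call $i$ an *innovation* of $x$ if $x_i\notin\{0,\overline x_i\}$. Let $\kappa(x)$ count the innovations, so that $\kappa(x^\star)=|I\cap J|$. Fix $0\le k<m<n$, put $r=m-k$, and define

$$\mathcal L(\overline x,y)=\{x\in\mathbb R^n:\ Ax=y,\ \kappa(x)\le k\}. \tag{2}$$

A *uniform decoder* for $(A,k,\bar s)$ takes any rational $\overline x$ and $y$ with $\|\overline x\|_0\le\bar s$. Whenever $\mathcal L(\overline x,y)=\{x^\star\}$, it returns $x^\star$ with probability at least $2/3$. The reference may depend on $A$. Exhaustive search is such a decoder. *Our goal is to find the least $m$ for which some matrix has a polynomial-time one.*

Call $A$ *nondegenerate* if any $k+1$ of its columns are independent. We only consider such matrices. For any other, if $k\ge1$, there is a support of size $k$ on which no signal is identifiable, even with $\overline x=0$.

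### 1.1. Overview and contributions

We proceed in two steps.

1) **A lower bound for every matrix.** For any nondegenerate rational $A$ and $\bar s\le n-k$, the set (2) can be made to reproduce the solutions of any Subset Sum instance on $\lfloor\bar s/(2r-1)\rfloor$ numbers (Theorem 1). For matrices of polynomial bit length, the non-uniform Exponential Time Hypothesis (ETH) then excludes polynomial time when $r=o(\bar s/\log n)$ (Corollary 2). This covers every efficient rule for updating the weights in (1).

2) **A matching scheme.** For a random matrix with polynomially many bits per entry, we compute (2) for all rational references and measurements in time $4^{\bar s/r}(4m/r)^{3k/r}$ times a polynomial (Theorem 3). This is polynomial for $r=\lceil(\bar s+k\log\log n)/\log n\rceil$ (Corollary 4).

The two bounds on $r$ have the same order when $\bar s\gg\log n$ and $k=O(\bar s/\log\log n)$. For larger $k$ we leave a gap of $O(k\log\log n/\log n)=o(k)$ measurements. The scheme needs exact measurements, and we claim no robustness to noise.

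### 1.2. Related work

The bounds for convex programs with prior information in [1, 2] treat a signal and a reference chosen independently of the matrix. For $k=0$ and $\overline x=1_n$, our problem is binary compressed sensing, where linear programming succeeds with about $n/2$ Gaussian measurements [3]. Lattice reduction needs far fewer [4], also when the entries come from a known finite set of reals [5]. These results assume a random matrix independent of the signal and a discrete set of possible entries. Our innovations are unrestricted, and our references may be tailored to the matrix.

Hardness results for sparse recovery and decoding usually construct a difficult matrix [6–8] or sample one from a particular ensemble [9]. They leave the designer free to choose another. To our knowledge, Theorem 1 is the first result that rules out all nondegenerate designs.

In coding terms, computing (2) is *list recovery* of a coset of $\ker A$, with two candidates per coordinate and $k$ errors. Every linear code has output lists exponentially large in the inverse gap to capacity [10, 11], and random linear codes match this combinatorially [12]. The construction in [11] adds up codewords with disjoint supports, and our blocks build on that idea. Large lists, however, do not explain why a *unique* signal should be hard to find.

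Efficient list recovery near capacity is known for folded codes over finite fields [13–15], whose symbols are long blocks. It was recently obtained for Reed–Solomon codes over prime fields, at a constant gap to capacity [16, 17]. We need scalar coordinates in characteristic zero and a gap $r/n=o(1)$. Our two row precisions are an arithmetic analogue of the subfield subcodes of Guruswami and Xing [18], and our random pruning comes from Kopparty, Ron-Zewi, Saraf, and Wootters [14].

## 2. UNIFORM RECONSTRUCTION

Logarithms are in base 2. We write $A_C$ for the columns of $A$ indexed by $C$, and $x_C$ for $x$ with its entries outside $C$ set to zero. The total bit length of $(A,\overline x,y)$ is $\ell$. A matrix has *full spark* if any $m$ of its columns are independent.

### 2.1. Step 1: Lower bound on the number of measurements

Given positive integers $c_1,\dots,c_N,\tau$, Subset Sum asks for $\sigma$ with

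$$\sum_{a=1}^N c_a\sigma_a=\tau,\qquad \sigma\in\{0,1\}^N. \tag{3}$$

**Theorem 1.** *Let $A\in\mathbb Q^{m\times n}$ be nondegenerate, $\bar s\le n-k$, and $1\le N\le\bar s/(2r-1)$. There are disjoint index sets $S,C_1,\dots,C_N$, depending only on $A$, $k$, and $N$, with the following property. Given $A$, these sets, and an instance of (3), a randomized polynomial-time algorithm outputs rational $\overline x$ and $y$, with $\|\overline x\|_0\le\bar s$, such that with probability at least $1-2^{-n}$:*

*(a) The signals in $\mathcal L(\overline x,y)$ correspond one-to-one to the solutions of (3). The signal $x^\sigma$ satisfies $x^\sigma_{C_a}=\sigma_a\overline x_{C_a}$, and $\overline x_{C_a}\ne0$, for every $a$.*

*(b) If $A$ has full spark, every $x$ with $Ax=y$ and $\kappa(x)<m$ belongs to $\mathcal L(\overline x,y)$.*

**Intuition.** A reference rescales the columns of $A$. It can therefore make $N$ blocks of columns sum to multiples $c_1u,\dots,c_Nu$ of a single vector. We must prevent a signal from keeping only part of a block, and from spending its innovations anywhere but on $S$.

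Call a nonempty family of vectors *connected* if it cannot be split into two nonempty parts whose spans meet only at zero. The next lemma supplies the blocks. Its packing argument follows the one Jordán used for graphs [19].

**Lemma 1.** *Any $N(2r-1)$ nonzero vectors in $\mathbb R^r$ contain $N$ disjoint connected subfamilies with the same span.*

*Proof.* For a nonempty subfamily $Y$, let $f(Y)=2\operatorname{rank}(Y)-1$. The whole family satisfies $|F|\ge Nf(F)$. Take an inclusion-minimal nonempty $F$ with this property. Then $|F|=Nf(F)$, since otherwise we could remove an element. Also, $|Y|\le Nf(Y)$ for all nonempty $Y\subseteq F$.

The function $f$ is nondecreasing, is submodular on intersecting pairs, and equals 1 on singletons. By a theorem of Edmonds [20], the sets $X$ such that $|Y|\le f(Y)$ for all nonempty $Y\subseteq X$ are the independent sets of a matroid. Its rank function is $\rho(X)=\min\sum_j f(Y_j)$, the minimum being over partitions of $X$ into nonempty parts. Hence $|X|\le N\rho(X)$ for all $X\subseteq F$. By the matroid partition theorem [21], this is the condition for $F$ to split into $N$ independent sets $C_1,\dots,C_N$.

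Each $C_a$ has at most $f(F)$ elements, and the sizes sum to $Nf(F)$. So $|C_a|=f(C_a)=f(F)$, and $C_a$ has the same span as $F$. If $C_a$ split into nonempty parts $C',C''$ whose spans meet only at zero, we would get $|C_a|\le f(C')+f(C'')=f(C_a)-1$, a contradiction. □

*Proof of Theorem 1.* **Construction.** Choose any $S$ of size $k$. Let $P\in\mathbb Q^{r\times m}$ have kernel $\operatorname{span}A_S$, and put $\tilde A=PA$. By nondegeneracy, the columns of $\tilde A$ outside $S$ are nonzero. Apply Lemma 1 to $N(2r-1)$ of them to obtain $C_1,\dots,C_N$.

If $A$ has full spark, any $r$ columns of $\tilde A$ outside $S$ are independent. In that case, take instead arbitrary disjoint sets of size $2r-1$ outside $S$. Each spans $\mathbb R^r$ and is connected, since one side of any split has at least $r$ columns.

Let $\Omega$ be the space of vectors $\omega$ supported on $S\cup C_1\cup\dots\cup C_N$ such that

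$$\tilde A\omega_{C_1}=\dots=\tilde A\omega_{C_N}=:u(\omega).$$

As $\omega$ ranges over $\Omega$, the vector $u(\omega)$ ranges over the common span of the blocks. Define

$$\overline x=\sum_{a=1}^N c_a\,\omega_{C_a},\qquad y=A(\omega_S+\tau\,\omega_{C_1}). \tag{4}$$

A *pattern* is a pair $(T,\beta)$ with $T\subseteq\{1,\dots,n\}$ and $\beta\in\{0,1\}^n$. It is *feasible* at $\omega$ if

$$y-A(\beta\circ\overline x)\in\operatorname{span}A_T. \tag{5}$$

For each of the $4^n$ patterns, the $\omega$ satisfying (5) form a subspace of $\Omega$.

Compute an integer basis of $\Omega$, and draw the coefficients of $\omega$ independently and uniformly from $\{1,\dots,2^{3n+1}\}$. A given proper subspace contains $\omega$ with probability at most $2^{-3n-1}$. So, with probability at least $1-2^{-n}$, we have $u(\omega)\ne0$, and *every pattern feasible at $\omega$ is feasible on all of $\Omega$*. Assume this event.

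If $\sigma$ solves (3), then $P(y-A\sum_a\sigma_a\overline x_{C_a})=0$. Hence exactly one solution $x^\sigma$ of $Ax=y$ agrees with $\sum_a\sigma_a\overline x_{C_a}$ outside $S$, and it lies in $\mathcal L$. Since $\tilde A\overline x_{C_a}=c_au(\omega)\ne0$, different $\sigma$ give different signals.

Conversely, let $Ax=y$. Suppose that $\kappa(x)\le k$, or that $A$ has full spark and $\kappa(x)<m$. We show that $x=x^\sigma$ for some solution $\sigma$. Let $T$ be the set of innovations of $x$, and choose $\beta$ with $x_i=\beta_i\overline x_i$ for $i\notin T$. This pattern is feasible on all of $\Omega$. Testing (5) on the vectors of $\Omega$ supported on $S$ gives $\operatorname{span}A_S\subseteq\operatorname{span}A_T$. In both cases any $|T|+1$ columns are independent, so $S\subseteq T$.

**Part (a).** Here $|T|\le k$, so $T=S$. Applying $P$ to (5) gives

$$\tau\,u(\omega')=\sum_a c_a\tilde A(\beta\circ\omega'_{C_a})\qquad\text{for all }\omega'\in\Omega. \tag{6}$$

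Every $v\in\ker\tilde A$ supported on $C_a$ lies in $\Omega$ and has $u(v)=0$. Thus (6) gives $\tilde A(\beta\circ v)=0$ for all such $v$. It follows that the columns of $\tilde A_{C_a}$ with $\beta_i=0$ and those with $\beta_i=1$ have spans meeting only at zero. By connectivity, $\beta$ has a constant value $\sigma_a$ on $C_a$. Now (6) at $\omega'=\omega$ shows that $\sigma$ solves (3), and so $x=x^\sigma$.

**Part (b).** Choose $\lambda\ne0$ orthogonal to the columns $A_T$, and put $\mu=A^\top\lambda$. Since $S\subseteq T$, we have $\lambda=P^\top\lambda'$ with $\lambda'\ne0$, and $\mu=\tilde A^\top\lambda'$. Taking the inner product of (5) with $\lambda$ gives

$$\tau\langle\lambda',u(\omega')\rangle=\sum_a c_a\langle\mu\circ\beta,\omega'_{C_a}\rangle\qquad\text{for all }\omega'\in\Omega. \tag{7}$$

Test (7) on the same kernel vectors as before. This shows that the restriction of $\mu\circ\beta$ to $C_a$ lies in the row space of $\tilde A_{C_a}$. So does the restriction of $\mu$, and hence that of $\mu\circ(1_n-\beta)$.

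A nonzero vector in this row space has at most $r-1$ zeros. But $\beta$ takes some value $\sigma_a$ at least $r$ times on $C_a$. Therefore $\mu\circ\beta=\sigma_a\mu$ on $C_a$. Equation (7) becomes $(\tau-\sum_ac_a\sigma_a)\langle\lambda',u\rangle=0$ for all $u\in\mathbb R^r$, so $\sigma$ solves (3).

If $\mu_i\ne0$, then $i\notin T$ and $x_i=x_i^\sigma$. By full spark, $\mu$ has at most $m-1$ zeros. Thus $x-x^\sigma\in\ker A$ has at most $m-1$ nonzero entries, and must vanish. □

The non-uniform ETH states that, for some $\gamma>0$, 3-SAT on $\nu$ variables has no circuits of size $O(2^{\gamma\nu})$. Using this version lets the decoder rely on precomputed advice about $A$, such as a trapdoor.

**Corollary 2.** *For each large $n$, let $A$ be a nondegenerate rational matrix of bit length $\operatorname{poly}(n)$. Let $m$, $k$, and $\bar s\le n-k$ depend on $n$, and put $N_n=\lfloor\bar s/(2r-1)\rfloor$.*

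*(i) Assume the non-uniform ETH and $r=o(\bar s/\log n)$. Then there is no polynomial-time uniform decoder. If also $N_{n+1}=O(N_n)$, there is none with running time $2^{o(\bar s/r)}\operatorname{poly}(\ell)$.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and $r\le\bar s\,n^{-\epsilon}$ for a fixed $\epsilon>0$. Then there is no polynomial-time uniform decoder.*

*For full-spark matrices, the same conclusions hold for the task of finding any $x$ with $Ax=y$ and $\kappa(x)<m$, given that $|\mathcal L(\overline x,y)|=1$.*

*Proof.* Take an instance of (3) with $N$ numbers of $\operatorname{poly}(N)$ bits and at most one solution. Let $n$ be the least index with $N_n\ge N$. Hard-wire $A$ and the sets of Theorem 1, apply the reduction, and run the decoder for its allotted time. Then read off $\sigma$ and verify it. Repetition and fixing the random bits give a deterministic circuit.

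In case (i), $N_{n-1}<N$ and $N_n/\log n\to\infty$, so $\log n=o(N)$. Under the extra assumption, we also have $\bar s/r=O(N)$. Either way, the circuit has size $2^{o(N)}$.

For every $\eta>0$, the sparsification lemma [22] writes a 3-CNF on $\nu$ variables as a disjunction of at most $2^{\eta\nu}$ 3-CNFs, each on the same variables and with $O_\eta(\nu)$ clauses. If the formula has at most one solution, so does each of these. The standard reduction to Subset Sum [23, Sec. 34.5.5] preserves the number of solutions and uses $O_\eta(\nu)$ numbers. So Unique 3-SAT has circuits of size $O(2^{\gamma\nu})$ for every $\gamma>0$. The randomized reductions of Calabro et al. [24] transfer this property from Unique 3-SAT to 3-SAT, contradicting the hypothesis.

In case (ii), $n\le\operatorname{poly}(N)$, so the circuit has polynomial size. Unique SAT then has polynomial-size circuits, and so does SAT by [25]. The last statement follows in the same way from Theorem 1(b). □

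**Consequence for reweighting.** Consider any scheme that solves polynomially many instances of (1), with weights of polynomial bit length computed in polynomial time from $A$, $y$, $\overline x$, and earlier iterates. Corollary 2 applies to it. With positive weights, (1) always has a minimizer with at most $m$ innovations. In the regimes of the corollary, and for full-spark matrices, no such scheme can guarantee even $m-1$. This is so even when the true signal has no innovations at all.

### 2.2. Step 2: Reconstruction scheme

We use a matrix with two kinds of rows:

$$A=\begin{bmatrix}V\\ G\end{bmatrix},\qquad V\in\mathbb Z^{k\times n},\quad G\in\mathbb Z^{r\times n}. \tag{8}$$

Any $k$ columns of $V$ are independent, and its entries are at most $2^b$ in magnitude, where $b\ge1$. The entries of $G$ are independent, and each takes any given value with probability at most $2^{-B}$. When $k=0$, the block $V$ is absent.

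Write $y=(y^V,y^G)$ accordingly, and put

$$t=(\overline x,y^V)\in\mathbb Q^{n+k},\qquad R=2n(n2^b)^n.$$

The subroutine $\operatorname{Hull}(\overline x,y)$ computes an LLL-reduced basis [26] of the lattice

$$\Lambda=\{(q,M)\in\mathbb Z\times\mathbb Z^{n\times(n+k)}:\ q\,y^G=GMt\}. \tag{9}$$

It keeps the basis vectors $(q_j,M_j)$ of Euclidean norm at most $2^{n^2}R$, and returns the possibly empty affine space

$$H=\big\{x:\ Vx=y^V,\ \ (1,x)\in\operatorname{span}_{\mathbb R}\{(q_j,M_jt)\}_j\big\}. \tag{10}$$

This takes polynomial time [26, 27].

For an affine space $H$, let $T(H)$ be the set of coordinates that are not constant on $H$. The operation $\operatorname{Guess}(H)$ picks $i\in T(H)$ uniformly, picks $\alpha\in\{0,\overline x_i\}$ by a fair coin, and returns $H\cap\{x:x_i=\alpha\}$.

---

**Algorithm 1** One reconstruction trial (abort if $H$ becomes empty)

**Input:** $A$ as in (8), $b$, $y$, $\overline x$

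1. $H\leftarrow\operatorname{Hull}(\overline x,y)$.
2. **while** $|T(H)|>2k$ **do** $H\leftarrow\operatorname{Guess}(H)$.
3. Set $T=T(H)$. Let $x^0$ be zero on $T$ and agree with the points of $H$ elsewhere. Set $H\leftarrow H\cap\big(x^0+\operatorname{Hull}(\overline x_T,\,y-Ax^0)\big)$.
4. **while** $T(H)\ne\emptyset$ **do** $H\leftarrow\operatorname{Guess}(H)$.
5. Output the point of $H$ if it has at most $k$ innovations.

---

**Intuition.** The innovations are arbitrary, but the rows of $V$ express them as combinations of the known numbers $t$ with short rational coefficients. The rows of $G$ let lattice reduction search for these coefficients. A malicious reference can create spurious relations. However, each independent one imposes $r$ conditions on $t$, which has only $\bar s+k$ free parameters. So $H$ has dimension at most $(\bar s+k)/r$, and few guesses remain.

**Theorem 3.** *There is an absolute constant $C_0$ such that, if $B\ge C_0n^4(n+b)$, the following holds with probability at least $1-2^{-n}$ over $G$. The matrix (8) has full spark. Moreover, for all $\bar s$, all $\overline x\in\mathbb Q^n$ with $\|\overline x\|_0\le\bar s$, and all $y\in\mathbb Q^m$, Algorithm 1 runs in time $\operatorname{poly}(\ell)$ and outputs each element of $\mathcal L(\overline x,y)$ with probability at least $1/L$, where*

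$$L=4^{\bar s/r}\Big(\frac{4m}{r}\Big)^{3k/r}. \tag{11}$$

*Consequently $|\mathcal L(\overline x,y)|\le L$, and $\lceil3nL\rceil$ trials list all of $\mathcal L(\overline x,y)$ with probability at least $1-2^{-n}$.*

The proof is in Section 3. One may take $V_{ji}=i^{j-1}$ and $G$ uniform on $\{1,\dots,2^B\}$.

One may also start from the Gaussian matrix of [1]. Let $Z$ have i.i.d. standard normal entries. Multiply its first $k$ rows by $2^{3n}$ and the others by $2^B$, with $B=O(n^5)$, and round to integers. By the Schwartz–Zippel lemma, a given $k\times k$ minor of $V$ vanishes with probability at most $k2^{-3n}$. So the assumptions on $V$ hold with high probability, with $b=4n$.

**Corollary 4.** *Let $n\ge16$, $\bar s\ge1$, and*

$$m=k+\Big\lceil\frac{\bar s+k\log\log n}{\log n}\Big\rceil<n.$$

*There is a full-spark $m\times n$ matrix of polynomial bit length that has a polynomial-time uniform decoder.*

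*Proof.* We have $4^{\bar s/r}\le n^2$ and $k/r\le\log n/\log\log n$. In particular, $4m/r\le8\log n$. Since $\log\log n\ge2$, the second factor of (11) is at most $n^8$. Thus $L\le n^{10}$. □

**Comparison of the two steps.** For $m\ge2k$, the second factor of (11) is at most 512. The decoding time is then $2^{O(\bar s/m)}\operatorname{poly}(\ell)$. Under the assumptions of Corollary 2(i), no nondegenerate matrix improves the order of this exponent.

## 3. ANALYSIS OF THE SCHEME

Put $Q=2(2^{n^2}R)^2$. For $t\in\mathbb R^{n+k}$, define

$$W(t)=\operatorname{span}_{\mathbb R}\{Mt:\ M\in\mathbb Z^{n\times(n+k)},\ \max_{i,j}|M_{ij}|\le Q,\ GMt=0\}.$$

**Lemma 2.** *The space $H=\operatorname{Hull}(\overline x,y)$ satisfies $\mathcal L(\overline x,y)\subseteq H\subseteq\{x:Ax=y\}$. If it is nonempty, then $\dim H\le\dim W(t)$.*

*Proof.* Let $x\in\mathcal L$, and choose a set $S$ of size $k$ containing its innovations. Outside $S$, we have $x_i=\beta_i\overline x_i$ with $\beta_i\in\{0,1\}$. On $S$, Cramer's rule gives the entries of $x$ as

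$$\frac{1}{\det V_S}\operatorname{adj}(V_S)\Big(y^V-\sum_{i\notin S}\beta_i\overline x_iV_i\Big).$$

So $qx=Mt$ with $q=\det V_S\ne0$, where each entry of $M$ is zero or, up to sign, a minor of $V$. The empty minor is taken to be 1. The pair $(q,M)$ has at most $2n^2$ entries, each of magnitude at most $(n2^b)^n$. Hence its norm is at most $R$. It lies in $\Lambda$ because $GMt=qGx=qy^G$.

An LLL-reduced basis $z_1,z_2,\dots$, with Gram–Schmidt vectors $z_j^*$, satisfies $\|z_i\|_2^2\le2^{j-1}\|z_j^*\|_2^2$ for $i\le j$ [26, (1.7)]. Let $j$ be the last index used in the expansion of $(q,M)$. Then $\|z_j^*\|_2\le R$, so $z_1,\dots,z_j$ are all kept. Therefore $x\in H$. The second inclusion follows directly from (9) and (10).

If $H$ is nonempty, some kept vector, say the first, has $q_1\ne0$. A difference $\xi$ of two points of $H$ satisfies $(0,\xi)=\sum_j\alpha_j(q_j,M_jt)$ for some reals $\alpha_j$. Thus

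$$q_1\xi=\sum_j\alpha_j(q_1M_j-q_jM_1)t.$$

Each matrix $M'=q_1M_j-q_jM_1$ has integer entries of magnitude at most $Q$, and satisfies $GM't=0$. Hence $\xi\in W(t)$. □

The next lemma is what makes the scheme uniform. A union bound over references is not available, because their bit length is unlimited. We eliminate them algebraically instead, using the classical counting construction of an annihilating polynomial.

**Lemma 3.** *Fix at most $2^n$ affine subspaces $\Theta\subseteq\mathbb R^{n+k}$, and let $B$ be as in Theorem 3. With probability at least $1-2^{-n-1}$ over $G$, we have $\dim W(t)\le(\dim\Theta)/r$ for each $\Theta$ and every $t\in\Theta$.*

*Proof.* Fix $\Theta$, and put $p=\dim\Theta$ and $D=\lfloor p/r\rfloor+1$. We may assume $D\le n$. If the conclusion fails at $t$, there are integer matrices $M_1,\dots,M_D$ with entries bounded by $Q$ such that

$$X(t)=[M_1t,\dots,M_Dt]$$

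has rank $D$ and $GX(t)=0$. Some set $E$ of $D$ rows then gives an invertible submatrix $X_E(t)$.

Fix $M_1,\dots,M_D$ and $E$. For such a $G$,

$$G_E=-G_{E^c}X_{E^c}(t)X_E(t)^{-1}.$$

Thus $G=\Phi(\xi)/\psi(\xi)$, where $\psi=\det X_E\ne0$, and $\xi$ collects the entries of $G_{E^c}$ and $p$ affine coordinates of $t$. The entries of $\Phi$, and $\psi$ itself, are polynomials of degree at most $n+1$. The matrix $G$ has $\nu=rn$ entries, whereas $\xi$ has only

$$p+r(n-D)\le\nu-1.$$

Let $\Delta=(2n^3)^{n^2}$. Consider the real polynomials $F$ in $\nu$ variables with degree less than $\Delta$ in each variable. They form a space of dimension $\Delta^\nu$. The expression $\psi^{\nu\Delta}F(\Phi/\psi)$ depends linearly on $F$, and is a polynomial in $\xi$ of degree at most $(n+1)\nu\Delta$. Its number of coefficients is at most

$$\big((n+1)\nu\Delta+1\big)^{\nu-1}\le(2n^3\Delta)^{\nu-1}<\Delta^\nu.$$

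So it vanishes identically for some $F\ne0$. This $F$ depends only on $\Theta$, $E$, and $M_1,\dots,M_D$. It vanishes at every $G$ under consideration, whatever the value of $t$.

A nonzero univariate polynomial of degree less than $\Delta$ has fewer than $\Delta$ roots. Induction on the variables therefore gives $\Pr[F(G)=0]\le\nu\Delta2^{-B}$. Summing over $\Theta$, $E$, and the matrices, the failure probability is at most

$$4^n(2Q+1)^{2n^3}n^2\Delta\,2^{-B}.$$

Since $\log Q=O(n(n+b))$, this is at most $2^{-n-1}$ when $C_0$ is large enough. □

*Proof of Theorem 3.* Any $m$ columns of $V$ have rank $k$. So the corresponding minor of $A$ is a nonzero polynomial of degree $r$ in $G$. Hence $A$ has full spark, except with probability at most $2^nr2^{-B}\le2^{-n-1}$.

Apply Lemma 3 to the $2^n$ spaces

$$\Theta_U=\{(\overline x,y^V):\ \operatorname{supp}\overline x\subseteq U\},\qquad U\subseteq\{1,\dots,n\}.$$

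Together with Lemma 2, this shows that, simultaneously for all inputs with a nonempty hull,

$$\dim\operatorname{Hull}(\overline x,y)\le\frac{\|\overline x\|_0+k}{r}. \tag{12}$$

Fix $x\in\mathcal L(\overline x,y)$. It lies in $H$ after step 1. Each guess lowers $\dim H$ by one. Given that $x\in H$, a guess retains $x$ with probability at least

$$\frac{|T(H)|-k}{2|T(H)|}. \tag{13}$$

In step 2, this probability is at least $1/4$. By (12), there are at most $(\bar s+k)/r$ guesses in that step.

Suppose that $x$ survives to step 3. Then $x-x^0=x_T$ has at most $k$ innovations with respect to $\overline x_T$, and its measurements are $y-Ax^0$. By Lemma 2, step 3 retains $x$. Since $\|\overline x_T\|_0\le2k$, the bound (12) now gives $\dim H\le3k/r$.

In step 4, the difference of two distinct points of $H$ is a nonzero vector of $\ker A$ supported on $T(H)$. Full spark gives $|T(H)|\ge m+1$, so (13) is at least $r/(2m)$. The trial therefore outputs $x$ with probability at least

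$$4^{-(\bar s+k)/r}\Big(\frac r{2m}\Big)^{3k/r}\ge\frac1L.$$

Each space in the trial is defined by at most two calls to Hull and at most $n$ coordinate equations, so the trial takes polynomial time.

A trial outputs at most one signal, and any signal it outputs lies in $\mathcal L$. This gives $|\mathcal L|\le L$. Also $|\mathcal L|\le4^n$, because an element is determined by its pattern. Thus $\lceil3nL\rceil$ trials miss some element with probability at most $4^ne^{-3n}\le2^{-n}$. □

**Where the cost comes from.** Suppose that the reference is fixed before $G$ is drawn. Lemma 3 with $\Theta=\{\overline x\}\times\mathbb R^k$ gives $\dim H\le k/r$. With high probability, step 1 alone then reconstructs all rational signals with at most $k$ innovations from $2k+1$ measurements. If the signal is also fixed, $\Theta$ is a single point, and $k+1$ measurements suffice. The term $\bar s/\log n$ is therefore due entirely to serving all references with one matrix. Table 1 summarizes these regimes.

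**Table 1.** Measurements for polynomial-time reconstruction with $k$ innovations. The last two rows concern uniform decoders.

| Setting | Measurements | Ref. |
|---|---|---|
| Problem (1), Gaussian matrix, $I$ and $J$ known | about $\frac75k$ suffice | [1] |
| Matrix (8), signal and reference fixed | $k+1$ suffice | Sec. 3 |
| Matrix (8), reference fixed | $2k+1$ suffice | Sec. 3 |
| Matrix (8), all references | $k+\lceil(\bar s+k\log\log n)/\log n\rceil$ suffice | Cor. 4 |
| Any nondegenerate matrix of polynomial bit length, all references, $\bar s\le n-k$, non-uniform ETH | $k+o(\bar s/\log n)$ do not suffice | Cor. 2 |

## 4. CONCLUSIONS

With oracle weights, reference entries that persist or vanish cost no measurements. When one matrix must serve all references and decoding must be efficient, each nonzero reference entry costs $\Theta(1/\log n)$ measurements. This holds for exact rational data and $\log n\ll\bar s\le n-k$, up to an additive $o(k)$, and under the non-uniform ETH. Neither the design of the matrix nor the choice of a reweighting rule avoids this cost, and a suitably rounded Gaussian matrix attains it.

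Three questions remain open here: whether the term $k\log\log n/\log n$ can be removed, whether $O(\log n)$ bits per matrix entry are enough, and whether a scheme that only solves instances of (1) can match Corollary 4.
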